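# Conformal Inference of Individual Treatment Effects Without the Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study predictive inference on individual treatment effects (ITEs) when the dependence between potential outcomes is unknown. Existing guarantees pay for this ignorance through a union bound or a superquantile correction, or else assume independent or elliptical outcomes. We show that a nonparametric shape condition removes almost all of the cost. The condition, harmonic concavity, allows any correlation, skewness and Cauchy tails, and holds for every log-concave law. Our main theorem gives the exact replacement for the union bound in this class. If two variables are positive with probabilities $a\ge b$, where $a+b\le1$, then their sum is positive with probability at most
$$a+\Big(1-\frac{a}{1-\sqrt{1-a-b}}\Big)_+^2 ,$$
and this is sharp for every $a$ and $b$. The bound equals $a$ whenever $b\le a(1-a)$, so errors do not accumulate over treatment arms. We use it to construct a conformal meta-learner with finite-sample coverage for any contrast of any number of arms. In symmetric location models, its 90% intervals are asymptotically within 1.5% of the shortest valid length for two arms, and within 6% for any number of arms. We also prove a sharp second-order bound on the under-coverage of the unmodified conformal doubly-robust learner.

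## 1 Introduction

A predictive interval for an individual treatment effect must cover a difference of two outcomes that are never seen together. Conformal prediction (CP) can cover each potential outcome separately [1], but no experiment reveals their joint law. The standard remedy is to halve the error level in each arm and apply a union bound. Without assumptions on the joint law, the tail bounds obtained in this way are sharp [2, 3, 4].

Alaa, Ahmad and van der Laan [5] proposed *conformal meta-learners*, which apply CP to doubly-robust (DR) pseudo-outcomes with no such correction. They proved that the resulting conformity scores dominate the oracle scores in monotone convex order. This yields coverage only for error levels below a distribution-dependent threshold $\alpha^*$, which can be arbitrarily small [5, 6]. Yet their experiments showed first-order dominance and coverage at every level. They left open when validity at a fixed level can be guaranteed.

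***When can the union bound be dropped?*** An answer must overcome two obstacles.

**(1) Dependence is not identified.** Independence [6, 7] or a bound on the correlation [8] prescribes the very quantity that the data cannot reveal. We want a condition that leaves the correlation free.

**(2) Outcomes are not symmetric.** Upper quantiles are subadditive for elliptical laws and for centrally symmetric log-concave laws [9, 10]. Without symmetry this fails, even for the uniform law on a triangle.

**Contributions.** We determine the exact size of this failure for all harmonically concave laws (Theorem 1). The key is a sharp inequality for three half-planes that cover a convex body (Lemma A2). For example, subtracting two equal-tailed 90% intervals for the potential outcomes covers the ITE with probability at least 89.8%, where the union bound gives 80%. We turn the inequality into a conformal procedure that is valid in finite samples and nearly optimal in length (Theorem 2). Finally, we show that the pseudo-intervals of [5] lose coverage only at second order in their conditional miscoverage (Theorem 3).

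## 2 Predictive Inference of Individual Treatment Effects

### 2.1 Problem setup

Each unit has covariates $X$, a treatment $W\in\{0,\dots,K-1\}$ and real potential outcomes $Y(0),\dots,Y(K-1)$. We observe a sample $\mathcal D$ of i.i.d. copies of $(X,W,Y(W))$. Given $X$, the treatment is independent of the potential outcomes. The propensities $\pi_w(x)=\mathbb P(W=w\mid X=x)$ are known, and $\eta_w=\inf_x\pi_w(x)>0$.

The target is a fixed contrast $\theta=\sum_wc_wY(w)$ for a new unit. The ITE is the case $K=2$ and $\theta=Y(1)-Y(0)$. An interval $\widehat C$ is *valid* at level $\alpha\in(0,1)$ if $\mathbb P(\theta\notin\widehat C(X))\le\alpha$.

### 2.2 Conformal meta-learners

Let $K=2$ and $\pi=\pi_1(X)$. Given fitted values $\widehat\mu_w=\widehat\mu_w(X)$, define
$$A=\widehat\mu_1-\widehat\mu_0+\frac{Y(1)-\widehat\mu_1}{\pi},\qquad B=\widehat\mu_1-\widehat\mu_0-\frac{Y(0)-\widehat\mu_0}{1-\pi}.$$
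The DR pseudo-outcome is the mixture $\widetilde Y=WA+(1-W)B$, whereas the ITE is the average $\theta=\pi A+(1-\pi)B$. The inverse propensity weighted (IPW) learner takes $\widehat\mu_w=0$.

The method of [5] applies split CP to $\widetilde Y$. It returns a *pseudo-interval* $\widehat C_\varphi$ that satisfies $\mathbb P(\widetilde Y\notin\widehat C_\varphi(X))\le\alpha$. Its miscoverage of $\theta$ can approach $2\alpha$, even in a balanced trial [5, Appendix A.5].

### 2.3 Harmonic concavity

**Definition 1 (Harmonic concavity).** A law $P$ on $\mathbb R^d$ is *harmonically concave* (HC) if
$$\frac1{P(tC+(1-t)D)}\le\frac t{P(C)}+\frac{1-t}{P(D)}$$
for all $t\in(0,1)$ and all compact sets $C,D$ of positive probability.

These are Borell's $\gamma$-concave laws with $\gamma=-1$ [11]. They include all log-concave laws, multivariate $t$ laws with at least one degree of freedom, and multivariate Pareto laws of index at least one. The class is closed under affine maps and under conditioning on convex sets, so it contains the corresponding skew-normal and skew-$t$ laws. Every correlation in $[-1,1]$ is allowed.

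## 3 Arm-wise Conformal Meta-learners

### 3.1 A replacement for the union bound

For $a,b\ge0$ with $0<a+b\le1$, define
$$\Psi(a,b)=M+\Big(1-\frac M\rho\Big)_+^2,\qquad M=\max(a,b),\quad\rho=1-\sqrt{1-a-b}.\tag{1}$$
Set $\Psi(0,0)=0$, and set $\Psi(a,b)=1$ if $a+b>1$. For more arguments, let $\Psi_2=\Psi$ and
$$\Psi_K(a_1,\dots,a_K)=\Psi\big(\Psi_{K-1}(a_1,\dots,a_{K-1}),a_K\big).$$
We will use $\Psi_K$ where the union bound would use $a_1+\dots+a_K$.

### 3.2 Arm-wise calibration

Pseudo-intervals pool the scores of both arms and then take a quantile. We instead take quantiles within each arm and then add them.

**Algorithm 1 (Arm-wise conformal meta-learner).**

1. Split $\mathcal D$ into $\mathcal D_t$ and $\mathcal D_c$. On $\mathcal D_t$, fit regressions $\widehat\mu_w$ and a scale $\widehat\sigma>0$. Put $\widehat\tau=\sum_wc_w\widehat\mu_w$ and $R_w=(Y(w)-\widehat\mu_w(X))/\widehat\sigma(X)$.
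2. Retain each unit of $\mathcal D_c$ independently with probability $\eta_W/\pi_W(X)$. Let $m$ be the smallest number retained in an arm, and keep the first $m$ residuals of each arm.
3. Let $j\le m$ be the largest rank such that $\mathbb E\,\Psi_K(T_1,\dots,T_K)\le\alpha/2$, where the $T_w$ are i.i.d. $\mathrm{Beta}(j,m+1-j)$. If there is none, return $\mathbb R$.
4. Let $l_w$ and $u_w$ be the $j$-th smallest and $j$-th largest residuals of arm $w$. Return
$$\widehat C(x)=\widehat\tau(x)+\widehat\sigma(x)\Big[\sum_w\min(c_wl_w,c_wu_w),\ \sum_w\max(c_wl_w,c_wu_w)\Big].$$

Step 2 removes covariate shift. The point estimate of any meta-learner can serve as $\widehat\tau$, by shifting one of the $\widehat\mu_w$.

## 4 Validity of Conformal Meta-learners: A Sharp Tail Inequality

Our main result identifies $\Psi$ as the exact worst case. Proofs are collected in Appendix A.

**Theorem 1.**

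*(i) For all $a,b\in[0,1]$, the supremum of $\mathbb P(Z_1+Z_2>0)$ over HC pairs with $\mathbb P(Z_1>0)\le a$ and $\mathbb P(Z_2>0)\le b$ equals $\Psi(a,b)$.*

*(ii) If $(Z_1,\dots,Z_K)$ is HC and $\mathbb P(Z_w>0)\le a_w$ for all $w$, then $\mathbb P(\sum_wZ_w>0)\le\Psi_K(a_1,\dots,a_K)$. In particular, for every $K\ge2$ and $\beta\in(0,1/2)$,*
$$\max_w\mathbb P(Z_w>0)\le\beta(1-\beta)\quad\Longrightarrow\quad\mathbb P(Z_1+\dots+Z_K>0)\le\beta.\tag{2}$$
*The level $\beta(1-\beta)$ cannot be raised above*
$$K(1-\beta)\big((1-\beta)^{-1/K}-1\big)=\beta-\tfrac{K-1}{2K}\beta^2+O(\beta^3).\tag{3}$$
*For $K=2$, it can be raised to exactly (3).*

*(iii) For every $\gamma<-1$, there is a $\gamma$-concave pair with equal marginals such that*
$$\lim_{t\to\infty}\frac{\mathbb P(Z_1+Z_2>2t)}{\mathbb P(Z_1>t)}>1.$$

By (i), the sum $a+b$ can be replaced by $\max(a,b)$ unless the two probabilities are very close or large. On the diagonal, $\Psi(a,a)=a+a^2/4+O(a^3)$. By (ii), the Bonferroni level $\beta/K$ becomes $\beta(1-\beta)$. By (iii), no larger class in Borell's hierarchy has a second-order loss.

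An immediate consequence concerns partial identification. If $(Y(0),Y(1))$ is HC given $X=x$, then
$$\mathbb P(Y(1)-Y(0)>t\mid x)\le\inf_y\Psi\big(\mathbb P(Y(1)>y+t\mid x),\ \mathbb P(Y(0)<y\mid x)\big).\tag{4}$$
This is Makarov's bound [2, 3] with $\Psi$ in place of the sum. It converts conditional quantiles of the potential outcomes into conditionally valid ITE intervals.

The next theorem gives the guarantees of Algorithm 1.

**Theorem 2.**

*(i) (Validity.) If $R=(R_w)_w$ is HC given $\mathcal D_t$, then $\mathbb P(\theta\notin\widehat C(X))\le\alpha$ at every sample size.*

*(ii) (Robustness.) Condition on $\mathcal D_t$ and $m$. If the law of $R$ differs from some HC law by at most $\varepsilon$ on every half-space, the miscoverage is at most*
$$2\,\mathbb E\,\Psi_K(T_1+\varepsilon,\dots,T_K+\varepsilon)+2\varepsilon.$$
*With no shape assumption, it is at most $K\alpha$.*

*(iii) (Efficiency.) Suppose $Y(w)=\mu_w(X)+\sigma_w\xi_w$, where $\sigma_w>0$ and the vector $\xi$ is HC and independent of $X$. Suppose its coordinates share a non-degenerate symmetric law, with $\mathbb P(\xi_w>q(u))=u$. Put $\sigma_c=\sum_w|c_w|\sigma_w>0$ and $\beta=\alpha/2$.*

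*Any procedure that is valid for all such $\xi$ has expected length at least $2\sigma_cq(\beta)$, even if it knows $\mu_w$, $\sigma_w$ and $q$. Algorithm 1 with $\widehat\mu_w=\mu_w$ and $\widehat\sigma=1$ satisfies, almost surely,*
$$\limsup_{m\to\infty}\frac{|\widehat C(x)|}{2\sigma_cq(\beta)}\le\frac{q(a_*)}{q(\beta)}\le\frac{1/a_*-2}{1/\beta-2},$$
*where $a_*$ is the value (3) if $K=2$, and $a_*=\beta(1-\beta)$ otherwise.*

At $\alpha=0.1$, the last ratio is below $1.015$ for two arms and below $1.059$ for any $K$.

The hypothesis in (i) holds whenever $(X,Y(0),\dots,Y(K-1))$ is HC, the $\widehat\mu_w$ are affine and $\widehat\sigma$ is constant. This covers ridge and lasso fits in any dimension, however inaccurate or misspecified. It also holds in location–scale models with HC noise and correct nuisance functions. Part (ii) covers other learners.

We now return to the unmodified pseudo-intervals, under an assumption on the data alone. For the new unit, let
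$$\eta=\min(\pi,1-\pi),\qquad\lambda=(1-\eta)/\eta,\qquad S=\operatorname{sign}(A-B),$$
$$p=\mathbb P(\widetilde Y\notin\widehat C_\varphi(X)\mid\mathcal D,X,S),\qquad\bar p=\mathbb E[p\mid\mathcal D,X].$$
Let $\kappa$ be the smallest non-zero probability of a value of $S$ given $(\mathcal D,X)$. The CP guarantee says that $\mathbb E\,p\le\alpha$.

**Theorem 3.** *Suppose $(Y(0),Y(1))$ is HC given $X$. For the IPW- and DR-learners, with any fitted models and at every sample size,*
$$\mathbb P(\theta\notin\widehat C_\varphi(X))\le\mathbb E\Big[\frac p{\max(\eta,\,1-\lambda p)}\Big]\le\alpha+\mathbb E\Big[\frac{\lambda\,\bar p^{\,2}}{\eta\,\kappa}\Big].\tag{5}$$
*If the $\widehat\mu_w$ are conditional medians, then $\kappa\ge1/4$. For constant $\pi$ and any $\alpha<\eta$, there is an example with uniform noise in which the first two expressions in (5) both converge to $\alpha/(1-\lambda\alpha)$.*

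Consider a balanced trial with exact fitted models, absolute residual scores, and centrally symmetric HC noise independent of $X$. Then $p$ depends on neither $X$ nor $S$. By (5), nominal 90% pseudo-intervals have limiting coverage at least $8/9\approx88.9\%$, and this is sharp.

The example in Theorem 3 shows that $\alpha^*$ has no positive lower bound even for uniform noise. What can be bounded is the size of the under-coverage. The factor $\lambda$ shows that imbalance between arms is the main danger, in line with the failures reported in [6] at $\pi=0.9$. The validity of Algorithm 1 does not depend on balance.

**Key limitations.** Harmonic concavity is a cross-world assumption, so our guarantees are not distribution-free. It excludes discrete and multimodal outcomes, and independent heavy-tailed outcomes need not satisfy it. The remainder in (5) is small only if miscoverage is not concentrated on a small set of covariates. As in [5], the propensities must be known. Finally, for $K\ge3$ we have not found the exact level in (2). The second-order coefficients in (2) and (3) differ by a factor of at most three.

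## 5 Numerical Comparisons

Table 1 evaluates limiting half-lengths in the model of Theorem 2(iii). The entries are computed from quantile functions and involve no simulation. The Bonferroni rows use tail level $\alpha/(2K)$. The superquantile row is the calibration of [5, Theorem 3] in a balanced trial with equal scales.

| Method | Gaussian | Laplace | Cauchy |
|---|---|---|---|
| Lower bound for any valid method | 1.645 | 2.303 | 6.31 |
| Algorithm 1, $K=2$ | 1.651 | 2.315 | 6.40 |
| Algorithm 1, any $K$ (upper bound) | 1.670 | 2.354 | 6.65 |
| Bonferroni, $K=2$ | 1.960 | 2.996 | 12.71 |
| Bonferroni, $K=16$ | 2.734 | 5.075 | 101.86 |
| Superquantile, $K=2$ | 2.063 | 3.303 | $\infty$ |

*Table 1: Half-lengths of 90% intervals, in units of $\sigma_c$.*

The gain extends to bounds on harm. Suppose the marginals are Gaussian with equal variance, and the average benefit is two standard deviations. Makarov's bound allows 31.7% of units to be harmed. Inequality (4), with the arms exchanged, lowers this to 16.6%. A jointly Gaussian law attains 15.9%.

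## 6 Conclusions

We found the exact analogue of the union bound for a sum of two harmonically concave variables. It shows that unknown dependence between potential outcomes costs only a second-order change in the error level, for any number of arms and without symmetry. This gives nearly optimal conformal intervals for individual effects, as well as fixed-level coverage bounds for existing conformal meta-learners.

## Appendix A: Technical Proofs

### A.1. Facts about harmonically concave laws

We use two published results.

**(F1)** [11] A law is HC if and only if it is a point mass or has, on the $k$-dimensional affine hull of its support, a density $V^{-(k+1)}$ with $V$ convex and $(0,\infty]$-valued. By inner regularity, the inequality in Definition 1 also holds for convex Borel sets.

**(F2)** [11, 12] If $G:\mathbb R^2\times\mathbb R\to(0,\infty]$ is convex, then $x\mapsto(\int G(x,t)^{-3}dt)^{-1/2}$ is convex.

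We also use the elementary fact that the perspective $tV(x/t)$ of a convex function $V$ is jointly convex on $t>0$. Area is denoted by $|\cdot|$.

### A.2. Useful Lemmas

The first lemma is Ball's construction [13], as extended by Bobkov [10].

**Lemma A1 (Reduction to a convex body).** *Let $P$ be an HC law with a density on $\mathbb R^2$. There is a convex body $L$ of area one such that $|L\cap H|=P(H)$ for every half-plane $H$ whose boundary contains the origin.*

*Proof.* Write the density as $f=V^{-3}$, and define
$$N(x)=\Big(2\int_0^\infty rf(rx)\,dr\Big)^{-1/2}=\Big(2\int_0^\infty\big(tV(x/t)\big)^{-3}dt\Big)^{-1/2}.$$
This function is positively homogeneous, and it is convex by (F2). Hence $\{N\le1\}\cup\{0\}$ is convex. In polar coordinates, its intersection with $H$ has area
$$\int_{H\cap\mathbb S^1}\tfrac12N(u)^{-2}du=P(H).$$
Its total area is one, so it is bounded. Let $L$ be its closure. ∎

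The next lemma is the core of the paper.

**Lemma A2 (Three half-planes).** *Let $L$ be a planar convex body, and let $H_1,H_2,H_3$ be closed half-planes that cover the plane. For $\{i,j,k\}=\{1,2,3\}$, put*
$$e_k=|L|-|L\cap H_i|-|L\cap H_j|.$$
*If $e_1,e_2,e_3>0$, then*
$$\sqrt{e_1}+\sqrt{e_2}+\sqrt{e_3}\le\sqrt{|L|}.$$

*Proof.* *Step 1 (extremal position).* Consider all triples $(H_i')$ of closed half-planes that cover the plane and satisfy $|L\cap H_i'|\le|L\cap H_i|$ for each $i$. Every such triple has $e_i\le|L\cap H_i'|<|L|$, so its boundary lines meet the interior of $L$. Covering the plane is a closed condition, so this family is compact.

Choose a triple that minimizes $\sum_i|L\cap H_i'|$. Passing to it can only increase each $e_k$, so we may assume it is $(H_i)$.

Write $H_i=\{z_i\ge0\}$ with $z_i$ affine. The sets $\{z_i<0\}$ have no common point. By Farkas' lemma, some non-trivial non-negative combination of the $z_i$ is a non-negative constant. No two of the $H_i$ cover the plane, since $e_k>0$. Thus all three coefficients are positive, and we rescale them to one.

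No two boundary lines are parallel. Otherwise all three would be, and two of the half-planes would cover the plane. Moreover, the constant is zero, since otherwise we could shrink $H_1$. Hence $z_1+z_2+z_3=0$, and the three lines meet at one point $O$.

A small rotation of $H_i$ about $O$ preserves the covering. Suppose $L\cap\partial H_i$ is the segment $[s,t]$, in arclength measured from $O$. The derivative of $|L\cap H_i|$ under rotation is $\pm\int_s^tx\,dx$, so minimality forces $s=-t$. Thus $O$ bisects all three chords, and it lies in the interior of $L$.

*Step 2 (six sectors).* Identify the plane with $\{z\in\mathbb R^3:z_1+z_2+z_3=0\}$. The claim is homogeneous in area, so we may measure area by $dz_1dz_2$, which equals $dz_idz_j$ for any $i\ne j$. The three lines are spanned by
$$v_1=(0,1,-1),\qquad v_2=(-1,0,1),\qquad v_3=(1,-1,0),$$
and these vectors sum to zero.

Let $N$ be the gauge of $L$ about $O$. It is sublinear, and $L=\{N\le1\}$. By Step 1, $N(v_i)=N(-v_i)=:n_i>0$. Subadditivity gives
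$$m_k:=n_i+n_j-n_k\ge0.$$

The lines cut the plane into the sectors $V_k=\{z_i>0,z_j>0\}$ and $U_k=-V_k$. By inclusion–exclusion,
$$e_k=|L\cap U_k|-|L\cap V_k|,\qquad|L|=\sum_ke_k+2\sum_k|L\cap V_k|.$$
After squaring, the claim therefore becomes
$$\sum_{i<j}\sqrt{e_ie_j}\le\sum_k|L\cap V_k|.\tag{A.1}$$

*Step 3 (area bounds).* A point of $V_3$ equals $z_2v_1+z_1(-v_2)$, so $N(z)\le n_1z_2+n_2z_1$ there. Hence $L\cap V_3$ contains a triangle of area $1/(2n_1n_2)$. By symmetry,
$$|L\cap V_k|\ge\frac1{2n_in_j}=\frac{n_k}{2n_1n_2n_3}.\tag{A.2}$$

A point of $U_3$ has the form $z=(-x,-y,x+y)$ with $x,y>0$. It satisfies
$$(x+y)v_2=z+y(-v_3),\qquad(x+y)(-v_1)=z+xv_3.$$
If $z\in L$, subadditivity gives
$$n_2(x+y)-n_3y\le1,\qquad n_1(x+y)-n_3x\le1.\tag{A.3}$$

Suppose $m_3>0$. The two boundary lines in (A.3) pass through $(1/n_2,0)$ and $(0,1/n_1)$, respectively. They meet at
$$(x_*,y_*)=\frac{(m_2,m_1)}{n_3m_3}.$$
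Split the quadrant along the ray through this point, and use one inequality of (A.3) on each part. This places $L\cap U_3$ inside two triangles, so
$$|L\cap U_3|\le\frac{y_*}{2n_2}+\frac{x_*}{2n_1}=\frac{n_1m_1+n_2m_2}{2n_1n_2n_3m_3}.$$
Now subtract (A.2) and use the identity $n_1m_1+n_2m_2-n_3m_3=m_1m_2$. By symmetry, we obtain
$$e_k\le\frac{m_im_j}{2n_1n_2n_3\,m_k}\qquad\text{whenever }m_k>0.\tag{A.4}$$

*Step 4 (conclusion).* Suppose some $m_i=0$. Then $m_k=2n_j>0$, and (A.4) gives $e_k\le0$, a contradiction. So every $m_k$ is positive, and (A.4) yields
$$\sqrt{e_ie_j}\le\frac{m_k}{2n_1n_2n_3}.$$
Since $\sum_km_k=\sum_kn_k$, summing over $k$ and comparing with (A.2) proves (A.1). ∎

The last lemma is a form of Busemann's inequality [14, 10] for intervals.

**Lemma A3 (Harmonic dominance).** *Let $(A,B)$ be HC, let $I$ be an interval, and let $\pi\in(0,1)$. Let $Q$ be the conditional law given $\{A>B\}$ or given $\{A<B\}$, assumed to have positive probability. Then*
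$$\frac1{Q(\pi A+(1-\pi)B\in I)}\le\frac\pi{Q(A\in I)}+\frac{1-\pi}{Q(B\in I)}.$$

*Proof.* By symmetry, we may condition on $D:=A-B>0$. We first show that $(1/D,B/D)$ is HC under $Q$. This is clear if $D$ is constant.

Otherwise, take affine coordinates $(D,u)$, with $u\in\mathbb R^{k-1}$, on the affine hull of the support. Let the density there be $V^{-(k+1)}$. The change of variables $(D,u)=(1/t,v/t)$ has Jacobian $t^{-(k+1)}$. So under $Q$, the density of $(t,v)$ is proportional to
$$\big(tV(1/t,v/t)\big)^{-(k+1)},\qquad t>0.$$
This law is HC by (F1) and the convexity of perspectives. The pair $(1/D,B/D)$ is an affine image of $(t,v)$, so it is HC too.

Next, $B+sD\in I$ if and only if $(1/D,B/D)\in C_s$, where
$$C_s=\{(t,y):t>0,\ (y+s)/t\in I\}=C_0-(0,s).$$
The set $C_0$ is convex, so $C_\pi=\pi C_1+(1-\pi)C_0$. Definition 1 gives the claim. ∎

### A.3. Proof of Theorem 1

**An equivalent form of $\Psi$.** For $a+b\le1$, we claim that $s\le\Psi(a,b)$ if and only if
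$$s\le\max(a,b)\quad\text{or}\quad G(s):=\sqrt{s-a}+\sqrt{s-b}+\sqrt{1-a-b}\le1.\tag{A.5}$$
The case $a=b=0$ is immediate. Otherwise assume $a\ge b$. The function $G$ is strictly increasing on $[a,\infty)$, and $a+b=2\rho-\rho^2$.

- If $a\ge\rho$, then $a-b=\rho^2+2(a-\rho)\ge\rho^2$. Hence $G(a)\ge1$, and (A.5) reduces to $s\le a=\Psi(a,b)$.
- If $a<\rho$, then
$$\Psi(a,b)=a+(1-a/\rho)^2=1-ab/\rho^2=b+(1-b/\rho)^2.$$
Hence $G(\Psi(a,b))=2-(a+b)/\rho+(1-\rho)=1$.

This proves the claim. It follows from (A.5) that $\Psi$ is non-decreasing in each argument. Also, $a\ge\rho$ is equivalent to $b\le a(1-a)$, so
$$\Psi(\beta,\beta(1-\beta))=\beta.\tag{A.6}$$

**Upper bound in (i).** By monotonicity, we may take $a=\mathbb P(Z_1>0)$ and $b=\mathbb P(Z_2>0)$. Put $s=\mathbb P(Z_1+Z_2>0)$. There is nothing to prove unless $a+b\le1$ and $s>\max(a,b)$. These conditions force $0<a,b<1$, since $s\le a+b$.

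Suppose first that the law is supported on a line. Let $J$ be the relative interior of its support, on which the density is positive. Consider the open subintervals $\{Z_1>0\}$ and $\{Z_2>0\}$ of $J$. Their union contains the interval $\{Z_1+Z_2>0\}$.

- If they are nested or disjoint, one of them contains that interval, so $s\le\max(a,b)$.
- Otherwise they overlap and cover $J$, so $a+b>1$.

Both cases are excluded. Hence the law has a planar density.

If $a+b<1$, apply Lemmas A1 and A2 to the half-planes $\{Z_1\ge0\}$, $\{Z_2\ge0\}$ and $\{Z_1+Z_2\le0\}$. Their masses are $a$, $b$ and $1-s$. The numbers $e_k$ are $s-b$, $s-a$ and $1-a-b$, all of which are positive. Thus $G(s)\le1$, as required.

If $a+b=1$, apply this result to $(Z_1-\delta,Z_2)$, for which $\mathbb P(Z_1>\delta)<a$. Then let $\delta\downarrow0$.

**Extremal laws.** Let $(D_0,\dots,D_K)$ be uniform on the probability simplex. Fix $o_0,\dots,o_K\in(0,1/K)$ with sum one, and define
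$$Z_i=(1-Ko_i)\Big(1-\sum_{j\ne i}\frac{D_j}{Ko_j}\Big),\qquad i=0,\dots,K.$$
This vector is log-concave. We have $\sum_i(1-Ko_i)=1$ and $\sum_{i\ne j}(1-Ko_i)=Ko_j$, so $\sum_{i=0}^KZ_i=0$.

The vector $(D_j)_{j\ne i}$ is uniform on $\{d\ge0:\sum_jd_j\le1\}$. The event $\{Z_i>0\}$ is this simplex with its axes shrunk by the factors $Ko_j$. Therefore
$$\mathbb P(Z_i>0)=\prod_{j\ne i}Ko_j,\qquad\mathbb P(Z_1+\dots+Z_K>0)=1-\prod_{j\ge1}Ko_j.\tag{A.7}$$

**Sharpness in (i).** Assume $a\ge b$, and let $U$ be uniform on $(0,1)$.

- If $\Psi(a,b)=a$, take $(Z_1,Z_2)=(a-U,0)$.
- If $a+b>1$, take $(Z_1,Z_2)=(a-U,\,U-1+b)$.
- If $a<\rho<1$, use (A.7) with $K=2$ and $(o_0,o_1,o_2)=(\rho/2,\ b/(2\rho),\ a/(2\rho))$. The three probabilities are $a$, $b$ and $1-ab/\rho^2=\Psi(a,b)$.

The remaining case $a+b=1$ follows from the continuity of $\Psi$ on $\{a+b\le1\}$.

**Statement (ii).** Each pair $(Z_1+\dots+Z_{k-1},Z_k)$ is HC. Induction with (i) gives the bound $\Psi_K$, and (A.6) then gives (2).

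For the converse, use (A.7) with $o_0=r<1/K$ and $o_j=(1-r)/K$ for $j\ge1$. Each of $Z_1,\dots,Z_K$ is positive with probability $Kr(1-r)^{K-1}$, and their sum is positive with probability $1-(1-r)^K$. At $r=1-(1-\beta)^{1/K}$, these probabilities equal (3) and $\beta$. This choice is allowed because $Kr\le-\log(1-\beta)<1$. Increasing $r$ slightly rules out any level above (3).

For $K=2$, the level (3) is $a=2r(1-r)$. Then $\rho=2r$, and $\Psi(a,a)=a+r^2=\beta$.

**Statement (iii).** Put $\nu=-1/\gamma\in(0,1)$. The density $\nu(\nu+1)(1+x+y)^{-\nu-2}$ on the positive quadrant defines a $\gamma$-concave law [11]. For this law,
$$\mathbb P(Z_1>t)=(1+t)^{-\nu},\qquad\mathbb P(Z_1+Z_2>2t)=\int_{2t}^\infty\frac{\nu(\nu+1)z\,dz}{(1+z)^{\nu+2}}\sim(1+\nu)(2t)^{-\nu}.$$
The ratio tends to $(1+\nu)/2^\nu$, which exceeds one by the strict convexity of $\nu\mapsto2^\nu$. ∎

### A.4. Proof of Theorem 2

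**Statements (i) and (ii).** Given its covariates and potential outcomes, a calibration unit is assigned to arm $w$ and retained with probability $\eta_w$. This probability is constant, so the labels of step 2 are independent of the covariates and potential outcomes. Condition on these labels and on $\mathcal D_t$. The kept residuals of arm $w$ are then i.i.d. copies of $R_w$, independent across arms and of the new unit. We may assume that the rank $j$ exists.

Let $t_w=u_w$ if $c_w\ge0$, and $t_w=l_w$ otherwise. For the new unit, put $Z_w=c_w(R_w-t_w)$. Then $\theta$ lies above $\widehat C(X)$ if and only if $\sum_wZ_w>0$.

The probabilities $a_w=\mathbb P(Z_w>0\mid t_w)$ are independent. Each is stochastically at most $\mathrm{Beta}(j,m+1-j)$. To see this, write the residuals as $F^{-1}(1-U_i)$ with $U_i$ uniform, and use $\mathbb P(R_w>F^{-1}(1-u))\le u$. When $c_w<0$, apply the same argument to $-R_w$.

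Given the $t_w$, the vector $(Z_w)_w$ is an affine image of $R$. By Theorem 1(ii) and the monotonicity of $\Psi_K$,
$$\mathbb P\Big(\sum_wZ_w>0\Big)\le\mathbb E\,\Psi_K(T_1,\dots,T_K)\le\alpha/2.$$
The lower endpoint is treated in the same way, which proves (i).

For (ii), apply Theorem 1(ii) to the approximating HC law. Each event involved is a half-space or is trivial, so its probability changes by at most $\varepsilon$.

With no shape assumption, the union bound gives miscoverage at most $2K\,\mathbb ET_1$. This is at most $K\alpha$, because $T_1\le\Psi_K(T_1,\dots,T_K)$.

**Statement (iii).** Let $\zeta$ have the common marginal law. Consider the coupling $\xi_w=\operatorname{sign}(c_w)\zeta$, taking $\operatorname{sign}(0)=1$. It is HC, and it gives the observed data the same law as any other coupling.

Under this coupling, $\theta-\sum_wc_w\mu_w(X)=\sigma_c\zeta$ is independent of $X$ and of the data. By (F1), $\zeta$ has a symmetric unimodal density. So any set of length $\ell$ covers $\theta$ with conditional probability at most
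$$h(\ell)=\mathbb P(\sigma_c|\zeta|\le\ell/2),$$
and $h$ is concave. For any valid procedure $C$, Jensen's inequality gives $h(\mathbb E|C(X)|)\ge1-\alpha$. Hence $\mathbb E|C(X)|\ge2\sigma_cq(\beta)$.

For the upper bound, fix $0<a<a'<a_*$. Then $\Psi_K(a',\dots,a')<\beta$, by (A.6) in general and by the formula for $\Psi(a',a')$ when $K=2$. With rank $\lfloor am\rfloor$, Hoeffding's inequality gives
$$\mathbb E\,\Psi_K(T_1,\dots,T_K)\le\Psi_K(a',\dots,a')+Ke^{-2m(a'-a)^2}.$$
This rank is therefore admissible for large $m$, so $\liminf j/m\ge a_*$. Convergence of empirical quantiles gives $\limsup|\widehat C(x)|\le2\sigma_cq(a_*)$.

Finally, $g(t)=1/\mathbb P(\zeta>t)$ is convex by Definition 1, and $g(0)=2$. Hence $(g(t)-2)/t$ is non-decreasing for $t>0$. Comparing its values at $q(\beta)\le q(a_*)$ gives the last inequality. ∎

### A.5. Proof of Theorem 3

Condition on $(\mathcal D,X)$. Then $I=\widehat C_\varphi(X)$ is fixed, and $(A,B)$ is HC. Condition further on $S$, and let $a$, $b$ and $s$ be the probabilities that $A$, $B$ and $\theta$ fall outside $I$. By unconfoundedness, $p=\pi a+(1-\pi)b$. In particular, $a,b\le p/\eta$.

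We claim that
$$s\le\frac p{\max(\eta,\,1-\lambda p)}.\tag{A.8}$$
If $p\ge\eta$, the right side is $p/\eta\ge1$. If $S=0$, then $s=p$. In the remaining case, subtract one from both sides of Lemma A3 to get
$$\frac s{1-s}\le\frac{\pi a}{1-a}+\frac{(1-\pi)b}{1-b}\le\frac p{1-p/\eta}.$$
This rearranges to $s\le p/(1-\lambda p)$, and $1-\lambda p>\eta$ when $p<\eta$. So (A.8) holds, and taking expectations gives the first inequality in (5).

The right side of (A.8) is at most $p+\lambda p^2/\eta$, both for $p<\eta$ and for $p\ge\eta$. Also $p\le\bar p/\kappa$, so $\mathbb E[p^2\mid\mathcal D,X]\le\bar p^{\,2}/\kappa$. Since $\mathbb E\,p\le\alpha$, the second inequality follows.

Suppose now that the $\widehat\mu_w$ are conditional medians. Then
$$A-B=\frac{Y(1)-\widehat\mu_1}\pi+\frac{Y(0)-\widehat\mu_0}{1-\pi}$$
is the sum of an HC pair with zero medians. By Theorem 1(i), each of the events $S=1$ and $S=-1$ has probability at most $\Psi(1/2,1/2)=3/4$. By (F1), $A-B$ is either constant or atomless. In both cases $\kappa\ge1/4$.

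For sharpness, assume without loss of generality that $\pi=\eta$. Let $U$ be uniform on $[-1,1]$, put $\sigma=(1-\alpha/\pi)^{-1}$, and set
$$Y(1)=\pi\sigma U,\qquad Y(0)=-(1-\pi)U.$$
Use absolute residual scores and the exact fitted models, which are all zero. Then $A=\sigma U$ and $B=U$. The unique $(1-\alpha)$-quantile of $|\widetilde Y|$ is one, so $\widehat C_\varphi\to[-1,1]$ and $p\to\alpha$. The miscoverage of $\theta=(\pi\sigma+1-\pi)U$ converges to
$$1-\frac1{\pi\sigma+1-\pi}=\frac\alpha{1-\lambda\alpha}.\qquad∎$$

## Appendix B: Literature Review

The closest earlier work falls into three strands.

**(1) Inference without cross-world assumptions.** Lei and Candès [1] obtain exact ITE guarantees by splitting the error level between two conformal steps. Sharp bounds from marginal laws alone go back to Makarov [2] and were brought to treatment effects in [3, 4]. The view of the pseudo-outcome as a mixture, and of the ITE as an average of the same two variables, is due to [5]. It is the starting point of Theorem 3. Tao, Zhou and Yang [6] show that distribution-free intervals must be trivial when propensities are unknown and overlap is not uniform.

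**(2) Inference with cross-world assumptions.** The methods of [6, 7] use conditional independence of the potential outcomes. Bodik, Huang and Yu [8] assume an elliptical joint law and a lower bound on its correlation. Their intervals can be shorter than ours when that bound is informative. Our results use neither symmetry nor knowledge of the correlation.

**(3) Convex geometry.** Subadditivity of upper quantiles under central symmetry is due to Meyer and Reisner [9] and, independently, to Ball. Bobkov [10] extended it to symmetric HC laws. For asymmetric log-concave laws, subadditivity of superquantiles together with Grünbaum's inequality [16] gives (2) with $\beta/e$ in place of $\beta(1-\beta)$. That is a first-order loss, and for two arms it is worse than the union bound. Subadditivity far in the tail is known for particular asymmetric families, such as lognormal portfolios [18].

When the three areas are equal, Lemma A2 reduces to the classical $4/9$ bound of Winternitz. The rotation argument in its first step goes back to Dupin; see [15] for both. Letwin and Yaskin [17] generalize Grünbaum's inequality in another direction, to hyperplanes at a prescribed distance from the centroid. We are not aware of an earlier statement of Lemma A2 for unequal areas, or of Theorem 1.
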